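\documentclass[12pt,twoside]{elsarticle}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\Ztimes}{\Z_\ell\rtimes\Z^{\times}_\ell}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}
\title{A short proof that Legendre pair orbitopes have dimension $\ell-1$ for $\ell=p^n$ and for $\ell=pq^n$ with $q^n<2p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
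A Legendre pair $(\uu,\vv)$ of length $\ell$ determines two orbitopes, the convex hulls of the orbits of $\uu$ and $\vv$ under $\Z_\ell$ or $\Ztimes$. Kilpatrick and Bulutoglu [arXiv:2301.01839] state that both have dimension $\ell-1$ when $\ell$ is $p^n$, $pq$, or $pq^2$ for distinct odd primes $p,q$. Using the congruence $f(z)^p\equiv f(z^p) \pmod p$, we give a short proof for $\ell=p^n$ and for $\ell=pq^n$ with $q^n<2p$, which includes every length $pq$. For $\ell=pq^2$, we show that their argument depends on a false corollary, and we recover their statement only in part. One of the two dimensions is $\ell-1$, the other is $\ell-1$ or $\ell-1-(p-1)(q-1)$, and the smaller value is impossible if $q^2<2p$, if $q\leq5$, or under a self-conjugacy condition. The remaining lengths $pq^2$, the first of which is $147$, are left undecided. We also give a short proof that the convex hull of all Legendre pairs of length $\ell$ with entry sums $-1$ has dimension $2\ell-2$ whenever it is nonempty.
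\end{abstract}
\end{frontmatter}

\section{Introduction}

Two sign vectors of odd length $\ell$ with complementary autocorrelations yield a Hadamard matrix of order $2\ell+2$~\cite{FGS}. To make this precise, index vectors by $\Z_\ell$, and write $P_\xx(j)=\sum_{i\in\Z_\ell}x_ix_{i-j}$ for the \textit{periodic autocorrelation function} of $\xx\in\R^\ell$. Vectors $\uu,\vv\in\{-1,1\}^\ell$ with equal entry sums form a \textit{Legendre pair} (LP) if
\begin{equation}\label{eqn:LP}
P_\uu(j)+P_\vv(j)=-2\quad\text{for all } j\in\Z_\ell-\{0\}.
\end{equation}
Summing $P_\uu(j)+P_\vv(j)$ over $\Z_\ell$ gives $(\1^\top\uu)^2+(\1^\top\vv)^2=2$. As in Kilpatrick and Bulutoglu~\cite{KB}, we negate both vectors if necessary and always assume
\begin{equation}\label{eqn:sum}
\1^\top\uu=\1^\top\vv=-1.
\end{equation}
Let $\mathcal F_\ell\subseteq\R^{2\ell}$ be the set of LPs of length $\ell$ normalized in this way.

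An element $(a,b)\in\Ztimes$ acts on a vector by moving the entry in position $i$ to position $bi+a$. The elements $(a,1)$ are the cyclic shifts, and they form the subgroup $\Z_\ell$. The convex hull $\Conv(G\,\uu)$ of the orbit of $\uu$ under a group $G$ is an \textit{orbitope}~\cite{SSS}. Throughout the paper, $\ell$ is odd, $G$ is either $\Z_\ell$ or $\Ztimes$, and $\phi$ is Euler's totient function.

We prove four theorems. The first two are Theorems~1.1 and~1.3 of~\cite{KB}.

\begin{theorem}\label{thm:feasible}
If an LP of length $\ell$ exists, then $\dim(\Conv(\mathcal F_\ell))=2\ell-2$.
\end{theorem}

\begin{theorem}\label{thm:general}
For each LP $(\uu,\vv)$ of length $\ell$, there are disjoint sets $U_1,U_2$ of divisors of $\ell$ with
$$
\dim(\Conv(G\,\uu))=\ell-1-\sum_{d\in U_1}\phi(\ell/d),\qquad
\dim(\Conv(G\,\vv))=\ell-1-\sum_{d\in U_2}\phi(\ell/d).
$$
\end{theorem}

\begin{theorem}\label{thm:main}
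Let $p,q$ be distinct odd primes and $n\geq1$. Suppose that $\ell=p^n$, or that $\ell=pq^n$ and $q^n<2p$. Then every LP $(\uu,\vv)$ of length $\ell$ satisfies
\begin{equation}\label{eqn:full}
\dim(\Conv(G\,\uu))=\dim(\Conv(G\,\vv))=\ell-1.
\end{equation}
In particular, \eqref{eqn:full} holds for $\ell=pq$, since $p$ may be taken to be the larger prime.
\end{theorem}

\begin{theorem}\label{thm:pq2}
Let $(\uu,\vv)$ be an LP of length $\ell=pq^2$ for distinct odd primes $p,q$. One of the two dimensions in \eqref{eqn:full} is $\ell-1$, and the other is $\ell-1$ or $\ell-1-\phi(pq)$. Both are $\ell-1$ under any one of the following conditions:
\begin{itemize}
\item[(i)] $q^2<2p$;
\item[(ii)] some prime $r$ has odd exponent in $2\ell+2$ and satisfies $r^j\equiv-1\pmod{pq}$ for some $j\geq1$;
\item[(iii)] $q\leq5$.
\end{itemize}
\end{theorem}

Theorem~1.4 of~\cite{KB} asserts \eqref{eqn:full} for all lengths $p^n$, $pq$, and $pq^2$. \textbf{Our results fall short of that statement for the lengths $pq^2$ that satisfy none of (i)--(iii).} The proof in~\cite{KB} does not establish the case $\ell=pq^2$ either. It relies on Corollary~3.22 of that paper, which Example~\ref{ex:45} shows to be false. On the other hand, Theorem~\ref{thm:main} with $n\geq3$ gives infinitely many further cases of the conjecture in~\cite{KB} that \eqref{eqn:full} holds for all $\ell$.

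The arguments in~\cite{KB} use rational representations, the theorem of Lam and Leung~\cite{LL} on vanishing sums of roots of unity, Ramanujan sums, and the rank bounds of Ingleton~\cite{Ingleton}. The closest other work is Chen~\cite{Chen}, who proved that a circulant $\{0,1\}$-matrix of odd order $\ell=p^n$ or $\ell=pq$ with $(\ell-1)/2$ ones per row is nonsingular. This implies \eqref{eqn:full} for those lengths even without \eqref{eqn:LP}. For $\ell=pq$, both~\cite{Chen} and~\cite{KB} need a theorem on vanishing sums with nonnegative coefficients. We replace that theorem with one congruence, which shows that a zero Fourier coefficient forces another coefficient to be too large. Comparing the divisibility of a character sum with its size is a standard idea in the theory of difference sets; see Turyn~\cite{Turyn}.

Section~\ref{sec:background} collects the facts we need on the Fourier transform and cyclotomic integers. Section~\ref{sec:main} contains the proofs of the four theorems and two examples concerning $\ell=pq^2$. Section~\ref{sec:discussion} describes what remains open.

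\section{Background theory}\label{sec:background}

Let $\Omega$ be the set of complex $\ell$th roots of unity. For $\xx\in\C^\ell$, put
$$
f_\xx(z)=\sum_{j=0}^{\ell-1}x_jz^j,\qquad Z(\xx)=\{\zeta\in\Omega-\{1\}: f_\xx(\zeta)=0\}.
$$
The \textit{discrete Fourier transform} (DFT) $\xx\mapsto(f_\xx(\zeta))_{\zeta\in\Omega}$ is a linear isomorphism. If $\xx\in\Z^\ell$, then the algebraic conjugates of $f_\xx(\zeta)$ are the values of $f_\xx$ at the roots of unity of the same order as $\zeta$. In that case, $Z(\xx)$ contains all or none of the roots of each order.

For real $\xx$ and $\zeta\in\Omega$, we have $|f_\xx(\zeta)|^2=\sum_jP_\xx(j)\zeta^j$. Hence \eqref{eqn:LP} gives the identity of Fletcher \emph{et al.}~\cite{FGS},
\begin{equation}\label{eqn:PSD}
|f_\uu(\zeta)|^2+|f_\vv(\zeta)|^2=2\ell+2\quad\text{for all }\zeta\in\Omega-\{1\}.
\end{equation}
In particular, $Z(\uu)\cap Z(\vv)=\emptyset$ for every LP.

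The following lemma is an affine form of the usual formula for the rank of a circulant matrix.

\begin{lemma}\label{lem:dim}
Let $\uu\in\Z^\ell$, and let $W(\uu)$ be the complex span of the differences of points of $G\,\uu$. Then
$$
W(\uu)=\{\xx\in\C^\ell: f_\xx\text{ vanishes on }\{1\}\cup Z(\uu)\},
$$
and $\dim(\Conv(G\,\uu))=\ell-1-|Z(\uu)|$.
\end{lemma}
\begin{proof}
The DFT of $(a,b)\uu-\uu$ is $\zeta^af_\uu(\zeta^b)-f_\uu(\zeta)$. It vanishes on $\{1\}\cup Z(\uu)$, because $\zeta^b$ and $\zeta$ have the same order. So $W(\uu)$ lies in the stated space, whose dimension is $\ell-1-|Z(\uu)|$. The DFTs of the differences $(a+1,1)\uu-(a,1)\uu$ are the rows of
$$
\bigl[\zeta^a(\zeta-1)f_\uu(\zeta)\bigr]_{a\in\Z_\ell,\ \zeta\in\Omega}.
$$
This is an invertible Vandermonde matrix times a diagonal matrix of rank $\ell-1-|Z(\uu)|$, so the two spaces are equal. Finally, real vectors have the same rank over $\R$ and over $\C$.
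\end{proof}

The next lemma uses the congruence familiar from the classical proof that cyclotomic polynomials are irreducible.

\begin{lemma}\label{lem:Frobenius}
Let $p$ be a prime, $k\geq1$, and let $f\in\Z[z]$ vanish at a root of unity $\zeta$. Then $f(\zeta^{p^k})/p$ is an algebraic integer.
\end{lemma}
\begin{proof}
Substitute $z=\zeta$ in the polynomial congruence $f(z^{p^k})\equiv f(z)^{p^k}\pmod p$.
\end{proof}

A first consequence is the following known fact; compare~\cite[Lemma~3.1]{Chen}.

\begin{corollary}\label{cor:primepower}
If $\uu\in\Z^\ell$ and $\1^\top\uu=-1$, then no element of $Z(\uu)$ has prime power order.
\end{corollary}
\begin{proof}
An element of order $p^k$ would make $f_\uu(1)/p=-1/p$ an algebraic integer.
\end{proof}

The last lemma is the standard self-conjugacy argument~\cite{Turyn}. It is used only for conditions (ii) and (iii) of Theorem~\ref{thm:pq2}.

\begin{lemma}\label{lem:Turyn}
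Let $\zeta$ be a root of unity of order $m\geq3$, and let $r$ be a prime with $r^j\equiv-1\pmod m$ for some $j\geq1$. If $\alpha\in\Z[\zeta]$ and $|\alpha|^2=N$ is a positive integer, then $r$ has even exponent in $N$.
\end{lemma}
\begin{proof}
Let $\mathfrak r$ be a prime ideal of $\Z[\zeta]$ above $r$. Since $r\nmid m$, it is unramified and is fixed by the Frobenius automorphism $\zeta\mapsto\zeta^r$. The $j$th power of this automorphism is complex conjugation, so $\alpha$ and $\overline\alpha$ have the same $\mathfrak r$-adic valuation. The exponent of $r$ in $N=\alpha\overline\alpha$ is twice this valuation.
\end{proof}

\section{Main results}\label{sec:main}

The first two theorems follow directly from Lemma~\ref{lem:dim}.

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:feasible}}.
Let $H=\{\xx\in\C^\ell:\1^\top\xx=0\}$, and let $D$ be the complex span of the differences of points of $\mathcal F_\ell$. By \eqref{eqn:sum}, $D\subseteq H\times H$. Fix an LP $(\uu,\vv)$. Since $Z(\uu)\cap Z(\vv)=\emptyset$, Lemma~\ref{lem:dim} with $G=\Z_\ell$ gives $W(\uu)+W(\vv)=H$. Both $(\uu,\vv)$ and $(\vv,\uu)$ remain LPs when the first vector is shifted, so $D$ contains $H\times\{\0\}$. By symmetry, it contains $\{\0\}\times H$. Hence $D=H\times H$, which has dimension $2\ell-2$. \qed

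\medskip\noindent
{\bf Proof of Theorem~\ref{thm:general}}.
Let $U_1$ consist of the divisors $d$ of $\ell$ such that $Z(\uu)$ contains the $\phi(\ell/d)$ roots of order $\ell/d$, and define $U_2$ in the same way from $Z(\vv)$. These sets are disjoint by \eqref{eqn:PSD}, and Lemma~\ref{lem:dim} gives the dimensions. \qed

\medskip
We next prove our principal result.

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:main}}.
By Lemma~\ref{lem:dim} and symmetry, we must show that $Z(\uu)=\emptyset$. For $\ell=p^n$, this is Corollary~\ref{cor:primepower}.

Let $\ell=pq^n$, suppose that $\zeta\in Z(\uu)$, and put $\eta=\zeta^p$. Since $\eta^{q^n}=1$, Corollary~\ref{cor:primepower} gives first $\eta\neq1$ and then $f_\uu(\eta)\neq0$. The algebraic integer $f_\uu(\eta)$ is divisible by $p$ by Lemma~\ref{lem:Frobenius}. It is divisible by $2$ because it equals $\sum_j(u_j+1)\eta^j$. Therefore
\begin{equation}\label{eqn:2p}
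\frac{f_\uu(\eta)}{2p}\ \text{ is a nonzero algebraic integer.}
\end{equation}
The product of the conjugates of this number is a nonzero integer, so $|f_\uu(\eta')|\geq2p$ for some conjugate $\eta'$ of $\eta$. Now \eqref{eqn:PSD} and $q^n\leq2p-1$ give the contradiction
$$
4p^2\leq2\ell+2\leq2p(2p-1)+2<4p^2.\eqno\square
$$

Statement~\eqref{eqn:2p} did not use $q^n<2p$, and we apply it again below. The Parseval estimate that begins the next proof is a short form of the argument for~\cite[Corollary~3.12]{KB}.

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:pq2}}.
By Corollary~\ref{cor:primepower}, an element of $Z(\uu)$ has order $pq$ or $\ell$. If the roots of order $\ell$ were in $Z(\uu)$, then \eqref{eqn:PSD} and Parseval's identity would give
$$
(2\ell+2)\phi(\ell)\leq\sum_{\zeta\in\Omega}|f_\vv(\zeta)|^2=\ell^2.
$$
This is impossible, since $\phi(\ell)\geq\frac23\cdot\frac45\,\ell>\ell/2$. So $Z(\uu)$ is empty or consists of the $\phi(pq)$ roots of order $pq$, and the same holds for $Z(\vv)$. The two sets are disjoint, so Lemma~\ref{lem:dim} gives the first assertion.

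Case (i) is contained in Theorem~\ref{thm:main}. For (ii) and (iii), it suffices by symmetry to rule out an element $\zeta\in Z(\uu)$ of order $pq$. Such an element satisfies $|f_\vv(\zeta)|^2=2\ell+2$, which contradicts Lemma~\ref{lem:Turyn} in case (ii).

In case (iii), the only possibilities not covered by (i) are $q=5$ and $p\in\{3,7,11\}$. Then $\eta=\zeta^p$ has order $5$. By \eqref{eqn:2p}, $|f_\uu(\eta)|^2/(4p^2)$ is a nonzero algebraic integer in $\Q(\sqrt5)$. Write it as $(s+t\sqrt5)/2$ with integers $s\equiv t\pmod2$. Its conjugate $(s-t\sqrt5)/2$ equals $|f_\uu(\eta^2)|^2/(4p^2)$. Both numbers are positive and are bounded by means of \eqref{eqn:PSD}, so
\begin{equation}\label{eqn:st}
|t|\sqrt5<s,\qquad s+|t|\sqrt5\leq\frac{25p+1}{p^2}<9.
\end{equation}
Summing over the fifth roots of unity gives
$$
1+8p^2s=\sum_{k=0}^4|f_\uu(\eta^k)|^2=5\sum_{j\in5\Z_\ell}P_\uu(j),
$$
so $p^2s\equiv3\pmod5$. If $p=11$, this forces $s\geq3$, whereas \eqref{eqn:st} gives $s\leq276/121<3$. If $p\in\{3,7\}$, then $s\in\{2,7\}$. The value $s=7$ requires $t$ to be odd, contrary to \eqref{eqn:st}. Hence $s=2$ and $t=0$, and
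$$
|f_\vv(\eta)|^2=50p+2-4p^2=
\begin{cases}4\cdot29&\text{if }p=3,\\ 4\cdot3\cdot13&\text{if }p=7.\end{cases}
$$
Both values contradict Lemma~\ref{lem:Turyn}, because $29\equiv3^2\equiv-1\pmod5$. \qed

\medskip
We now locate the gap in~\cite{KB}. Corollary~3.22 there concerns vectors $\uu\in\{-1,1\}^\ell$ of length $\ell=pq^2$ that have no shorter period. From a lower bound on the rank, it concludes that $\dim(\Conv(\Z_\ell\,\uu))$ is $\ell-1$ or $\ell-1-\phi(\ell)$. Lemma~3.24 of~\cite{KB} then excludes the second value for LPs. The value $\ell-1-\phi(pq)$ is overlooked. Vectors attaining it for $\ell=45$ already appear in Chen's enumeration~\cite[Sections~7.2 and~7.3]{Chen}. Here is an explicit one.

\begin{example}\label{ex:45}
Let $\uu\in\{-1,1\}^{45}$ equal $-1$ exactly on the $23$ positions
$$
\{0,3,6,9,12\}\cup\{15,16,\ldots,29\}\cup\{30,35,40\}.
$$
Then $\1^\top\uu=-1$, so $\uu$ is not a repetition of a shorter vector. For $\zeta\in\Omega-\{1\}$,
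$$
-\frac12f_\uu(\zeta)=\sum_{j=0}^4\zeta^{3j}+\zeta^{15}\sum_{j=0}^{14}\zeta^j+\zeta^{30}\sum_{j=0}^2\zeta^{5j}.
$$
All three sums vanish when $\zeta$ has order $15$. At $\zeta=e^{2\pi i/45}$, the middle sum has modulus $\sin(\pi/3)/\sin(\pi/45)>12$ and the other two contribute at most $8$, so $f_\uu(\zeta)\neq0$. By Corollary~\ref{cor:primepower} and Lemma~\ref{lem:dim}, the orbitope has dimension $44-\phi(15)=36$. Corollary~3.22 of~\cite{KB} allows only $44$ and $20$.
\end{example}

By Theorem~\ref{thm:main}, this vector belongs to no LP, so it refutes the corollary but not Theorem~1.4 of~\cite{KB}. The next example shows that the gap cannot be closed by using \eqref{eqn:sum} and \eqref{eqn:PSD} only at the $pq$th roots of unity. In the language of~\cite{DK}, compression to length $pq$ is not enough.

\begin{example}\label{ex:147}
Let $\ell=147=3\cdot7^2$. Each pair of residues $i$ mod $3$ and $j$ mod $7$ determines seven positions. Choose $\uu,\vv\in\{-1,1\}^{147}$ with the following sums over these positions. This is possible because every entry is odd and lies in $[-7,7]$.
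$$
\begin{array}{cc|ccc}
&&j=0&j\in\{1,2,4\}&j\in\{3,5,6\}\\\hline
\uu&i=0&3&-1&3\\
\uu&i\in\{1,2\}&1&-3&1\\\hline
\vv&i=0&5&1&-5\\
\vv&i\in\{1,2\}&-3&-1&3
\end{array}
$$
Write a $21$st root of unity as $\omega\eta$ with $\omega^3=\eta^7=1$. For $\eta\neq1$, the Gauss sum $g=\eta+\eta^2+\eta^4-\eta^3-\eta^5-\eta^6$ equals $\pm\sqrt{-7}$. Direct evaluation gives
$$
\begin{array}{c|cccc}
\text{order of }\omega\eta&1&3&7&21\\\hline
f_\uu(\omega\eta)&-1&14&6-6g&0\\
f_\vv(\omega\eta)&-1&-10&-1-g&11+5g
\end{array}
$$
The squared moduli in the last three columns add up to $196+100$, $288+8$, and $0+296$, each of which is $2\ell+2$. Thus \eqref{eqn:sum} holds, \eqref{eqn:PSD} holds at the roots of orders $3$, $7$, and $21$, and yet $Z(\uu)\neq\emptyset$. We do not know whether $\uu$ and $\vv$ can be chosen to form an LP.
\end{example}

\section{Discussion}\label{sec:discussion}

For $\ell=p^n$, and for $\ell=pq^n$ with $q^n<2p$, the proof of \eqref{eqn:full} needs only identity~\eqref{eqn:PSD}, a Vandermonde matrix, and Lemma~\ref{lem:Frobenius}. This already covers almost all lengths $pq^2$. Indeed, a length $pq^2\leq X$ with $q^2>2p$ has $p\leq\sqrt X$, so there are at most $\sum_{p\leq\sqrt X}\sqrt{X/p}\leq2X^{3/4}$ such lengths. By the prime number theorem, the lengths $9p\leq X$ alone number asymptotically $X/(9\log X)$.

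What remains of~\cite[Theorem~1.4]{KB} is to decide, when none of the conditions of Theorem~\ref{thm:pq2} holds, whether a vector in an LP of length $pq^2$ can have zero DFT at the roots of order $pq$. The first such length is $147$. By Example~\ref{ex:147}, a proof for this length must use \eqref{eqn:PSD} at the roots of order $49$ or $147$, while an LP with the sums listed there would be a counterexample.

\begin{thebibliography}{9}
\bibitem{Chen} Z.~Chen. On nonsingularity of circulant matrices. arXiv:1810.09893, 2018.
\bibitem{DK} D.~\v{Z}.~Djokovi\'c and I.~S.~Kotsireas. Compression of periodic complementary sequences and applications. \emph{Designs, Codes and Cryptography}, 74:365--377, 2015.
\bibitem{FGS} R.~J.~Fletcher, M.~Gysin, and J.~Seberry. Application of the discrete Fourier transform to the search for generalised Legendre pairs and Hadamard matrices. \emph{Australasian Journal of Combinatorics}, 23:75--86, 2001.
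\bibitem{Ingleton} A.~W.~Ingleton. The rank of circulant matrices. \emph{Journal of the London Mathematical Society}, 31:445--460, 1956.
\bibitem{KB} K.~N.~Kilpatrick and D.~A.~Bulutoglu. The dimension of an orbitope based on a solution to the Legendre pair problem. arXiv:2301.01839, 2023. All statement numbers and comments refer to the arXiv text.
\bibitem{LL} T.~Y.~Lam and K.~H.~Leung. On vanishing sums of roots of unity. \emph{Journal of Algebra}, 224:91--109, 2000.
\bibitem{SSS} R.~Sanyal, F.~Sottile, and B.~Sturmfels. Orbitopes. \emph{Mathematika}, 57:275--314, 2011.
\bibitem{Turyn} R.~J.~Turyn. Character sums and difference sets. \emph{Pacific Journal of Mathematics}, 15:319--346, 1965.
\end{thebibliography}
\end{document}
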